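\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Threshold for Equal-Workload Coverage Control with
Fixed Neighbors in Annulus Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliding partition bars equalize the workload on an annulus while
every agent keeps the same neighbors, but the subregions stay long
however many agents are used. The natural remedy is to arrange the
agents in concentric rings. This note determines exactly when such a
team can reach the optimal order of coverage cost. Let $\Lambda$ be
the ratio of the upper to the lower bound on the workload density,
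and let the cost be the mean $r$-th power of the service radii. A
balanced deployment that depends continuously on the density and is
uniformly order-optimal exists if and only if
$r<(\sqrt\Lambda+1)/(\sqrt\Lambda-1)$. For the quadratic cost the
condition is $\Lambda<9$. Below the threshold, it suffices to slide
the bars in both directions, and the proof gives the sharp $W^{2,r}$
exponent of the periodic planar Monge--Amp\`ere equation. At and
above the threshold, a fixed-point argument defeats every continuous
rule, including centralized ones.
\end{abstract}

\section{Introduction}
Coverage control assigns each agent a part of the environment to
serve, in tasks such as monitoring, patrolling and emergency
response. A good assignment gives equal workloads and small
subregions. It is also desirable that every agent keeps the same
neighbors, so that one communication graph serves for all workloads.

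Voronoi methods~\cite{cor04} and their load-balancing
versions~\cite{cor10,pav11} let the neighbors change with the
density. Rotating pointers~\cite{zhai22} keep them fixed.
Zhai~\cite{zhai26} replaces the pointers by bars that slide along
the inner boundary of an annulus, driven by the workload difference
across each bar. Every subregion then joins the two boundaries, so
its diameter does not decrease as the team grows. Small subregions
with fixed neighbors require a two-dimensional mesh of bars.
Deformations that equalize a density are used in
cartogram-based coverage~\cite{lek09} and in moving mesh
methods~\cite{bud09,sul11}, and their quality is a question about
maps with prescribed Jacobian. For a density bounded above and
below, H\"older continuous solutions exist~\cite{riv96}, while
bi-Lipschitz ones need not~\cite{bur98,mcm98}. The optimal transport
map lies in $W^{1,r}$ if the density is close enough to a
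constant~\cite{caf90}, and always in some
$W^{1,1+\varepsilon}$~\cite{dep13,sch13}. For any fixed $r>1$, it
can leave $W^{1,r}$ when the density oscillates
strongly~\cite{wan95}.

However, these results do not say how much oscillation a mesh can
tolerate, or whether a better law than optimal transport would
tolerate more. This note answers both questions in the setting
of~\cite{zhai26}, where the density is constrained only by bounds
$\underline\rho\le\rho\le\bar\rho$. Put
\begin{equation}\label{crit}
\Lambda=\bar\rho/\underline\rho>1,\qquad
r^*=\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}.
\end{equation}
The contributions are the following.
\begin{enumerate}
\item Prove that for $r\ge r^*$ no continuous rule keeps a balanced
mesh within a constant factor of the optimal $r$-th power cost. The
obstruction is topological, and neither communication nor memory
removes it.
\item Prove that for $r<r^*$ the mesh obtained by sliding bars both
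circumferentially and radially is within a constant factor of the
optimum. Thus no continuous rule has a better threshold than optimal
transport.
\item Establish the $W^{2,r}$ estimate for the periodic planar
Monge--Amp\`ere equation in the whole range $r<r^*$, which is sharp.
\end{enumerate}
To the author's knowledge these statements are new. Several tools
are not. The partition law is the parabolic optimal transport
flow~\cite{sul11,kit12,kim12}. The function $U$ in
Lemma~\ref{lem:sharp} is a negative-exponent form of Burkholder's
function~\cite{bur84}, and differentiating such a function along a
diffusion follows~\cite{naz04}. Here the diffusion is nonlinear and
chosen for the purpose. The nested stripes in the lower bound form a
staircase laminate as in~\cite{ast08}, and multiscale densities were
used as obstructions in~\cite{bur98,mcm98}. The new step is to attach
half of the stripes to the agents' own rings by means of a fixed
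point.

Section~\ref{sec:prob} sets up the problem, Section~\ref{sec:tech}
contains the proofs, Section~\ref{sec:case} evaluates the threshold
on an example, and Section~\ref{sec:con} concludes.

{\sl Notation:} $|E|$ is the area of a set $E$. Positive constants
$c,C$ may change from line to line. Unless stated otherwise, they
depend only on $r$, $\Lambda$ and the region.

\section{Problem Formulation}\label{sec:prob}
Let $\Omega\subset\R^2$ be any compact annulus with smooth boundary,
and let $\Cy=(\R/\Z)\times[0,1]$ be the flat cylinder. There is a
diffeomorphism $\Xi:\Cy\to\Omega$ with constant
Jacobian~\cite{dac90}. It preserves $\Lambda$ and the equality of
workloads, and it changes distances by bounded factors. We therefore
work on $\Cy$, where $q_1$ is the angle and $q_2$ the radial
coordinate. After scaling, the admissible densities are the
measurable functions with
\[
1/K\le\rho\le K,\qquad K=\sqrt\Lambda .
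\]
Reflection in the boundary circles extends $\rho$ to a
$2\Z^2$-periodic function on $\R^2$, its \emph{mirror extension}.

There are $N=n^2$ agents, $n\ge3$, with dynamics
$\dot{\mathbf p}_\nu=\mathbf u_\nu$ and positions
$\mathbf p_\nu=\Xi(p_\nu)$. Agent $\nu=(i,j)$ is the $i$-th agent of
the $j$-th ring. Its label square is
$Q_\nu=[\frac{i-1}n,\frac in]\times[\frac{j-1}n,\frac jn]$, with
center $c_\nu$. A \emph{mesh} is a family of subregions
\[
\Omega_\nu=T(Q_\nu),
\]
where $T$ is a homeomorphism of $\Cy$ and the bars $T(\partial Q_\nu)$
have zero area. All meshes have the same neighbor graph. Write
$m_\nu=\int_{\Omega_\nu}\rho$ and $m=\int_\Cy\rho$. A mesh is
\emph{balanced} if all $m_\nu=m/N$, and \emph{nearly balanced} if
all $|Nm_\nu/m-1|\le1/n$.

For positions $p_\nu\in\Omega_\nu$ and an exponent $r>1$, the
performance index is
\begin{equation}\label{cost}
J=\frac1N\sum_\nu\max_{q\in\Omega_\nu}|q-p_\nu|^r .
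\end{equation}
Up to constants, $J$ dominates the mean $r$-th power of the link
lengths. For a balanced mesh it also dominates the integral index
$\sum_\nu\int_{\Omega_\nu}|q-p_\nu|^r\rho\,dq$ of~\cite{zhai26}, and
the two are comparable if the subregions are convex. The maximum is
used because an integral does not detect thin filaments, through
which distant agents could be made neighbors.

Every set of workload $m/N$ has area at least $1/(\Lambda N)$. Hence
$J\ge(\pi\Lambda N)^{-r/2}$ for every equal-workload partition, mesh
or not. A \emph{rule} assigns a balanced mesh and positions to each
$n$ and each admissible $\rho$. It is \emph{continuous} if, for each
$n$, the positions depend continuously on $\rho$ in the uniform
norm. The problem is to decide whether some continuous rule is
\emph{order-optimal}, meaning that
\begin{equation}\label{opt}
J\le CN^{-r/2}\quad\text{for all $n$ and all admissible $\rho$.}
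\end{equation}

The candidate partition dynamics, posed for the mirror extension, is
\begin{equation}\label{part}
\partial_tT=\kappa_s\nabla_z\log w,\qquad w=\rho(T)\det DT,
\end{equation}
with $T(z,0)=z$ and $\kappa_s>0$. Since $m_\nu=\int_{Q_\nu}w$, the
function $w$ is the workload per unit label area. As
in~\cite{zhai26}, the mesh is driven by local workload differences.
Each agent holds $T$ on its own square and exchanges boundary data
with its neighbors.

\section{Technical Analysis}\label{sec:tech}
Lemmas~\ref{lem:flow}--\ref{lem:sharp} prepare the upper bound, and
Lemmas~\ref{lem:ring}--\ref{lem:stripe} the lower bound.

\subsection{Key lemmas}
Call a smooth function $\phi$ on $\R^2$ a \emph{potential} if
$D^2\phi>0$ and $v=\phi-|z|^2/2$ is $2\Z^2$-periodic. Then
$\nabla\phi$ is a diffeomorphism, $|\nabla v|\le3$, and the means of
$D^2\phi$ and $\det D^2\phi$ are $I$ and $1$. Subscripts on functions
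denote partial derivatives, and $\langle\cdot\rangle$ is the mean
over a period.

We use short-time existence and Schauder theory for parabolic
equations, and two further standard facts. First, bounded solutions
of linear uniformly parabolic equations with bounded coefficients
and no zeroth-order term satisfy interior H\"older estimates, and
nonnegative ones satisfy Harnack's inequality (Krylov--Safonov,
see~\cite{lie96}). Second, a convex function whose Hessian is bounded
above and below and has a $C^\alpha$ determinant satisfies interior
$C^{2,\alpha}$ estimates~\cite{caf90}.

\begin{lemma}\label{lem:flow}
Let $\rho>0$ be smooth and $2\Z^2$-periodic, and consider
\begin{equation}\label{flow}
\phi_t=\Phi(w),\qquad w=\rho(\nabla\phi)\det D^2\phi,
\end{equation}
starting from a potential. Assume that either
(i) $\rho\equiv1$ and $\Phi$ is smooth with $\Phi'>0\ge\Phi''$, or
(ii) $\Phi=\kappa_s\log$.
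Then $\phi$ remains a potential for all $t\ge0$, and $w$ stays in its
initial range. Moreover, $\nabla\phi$ converges exponentially in
every $C^k$ to the gradient of a potential with constant $w$. In
case (i), $D^2\phi\to I$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on all the data. The function
$\phi_t$ solves the linearized equation, which has no zeroth-order
term. The maximum principle gives the claim on $w$, so
$f=\det D^2\phi$ is bounded above and below.

Next we bound $\phi_{11}$; the argument for $\phi_{22}$ is the same.
In case (i),
\[
\partial_t\phi_{11}\le\Phi'\big[\operatorname{cof}(D^2\phi):
D^2\phi_{11}+2(\phi_{122}\phi_{111}-\phi_{112}^2)\big].
\]
The last term is a drift term for $\phi_{11}$, so $\max\phi_{11}$
does not increase. In case (ii), take $\kappa_s=1$, $g=\log\rho$ and
$\mathcal L=\phi^{kl}\partial_{kl}+g_k(\nabla\phi)\partial_k
-\partial_t$, where $(\phi^{kl})=(D^2\phi)^{-1}$. Differentiating
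\eqref{flow} gives $\mathcal Lv_k=-g_k$ and
\begin{align*}
\mathcal L\phi_{11}
&=\phi^{ik}\phi^{jl}\phi_{ij1}\phi_{kl1}-g_{kl}\phi_{k1}\phi_{l1}\\
&\ge\phi^{kl}\phi_{11k}\phi_{11l}/\phi_{11}-C_0\phi_{11}\Delta\phi .
\end{align*}
Thus $\mathcal L\log\phi_{11}\ge-C_0\Delta\phi$ and
$\mathcal L(|\nabla v|^2/2)\ge\Delta\phi-C$. If
$\log\phi_{11}+(C_0+1)|\nabla v|^2/2$ attains its maximum over
$[0,t]$ at a positive time, then $\Delta\phi\le C$ there. This bounds
$\phi_{11}$ independently of $t$.

The linearized equation is therefore uniformly parabolic. Hence
$\phi_t$ is uniformly H\"older continuous, and by Harnack's
inequality on the torus its spatial oscillation decays
exponentially. It follows that $f$ is uniformly H\"older, which gives
a $C^{2,\alpha}$ bound on each time slice. Interpolation with the
bound on $\phi_t$ makes $D^2\phi$ H\"older in time as well. Schauder
theory now bounds all higher derivatives uniformly, so the solution
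is global. By interpolation, $\nabla\phi_t$ decays exponentially in
every $C^k$, which proves the convergence. In case (i), the limit has
$f\equiv1$, hence $\Delta\phi\ge2$. Since
$\langle\Delta\phi\rangle=2$, its Hessian is $I$.
\end{proof}

\begin{lemma}\label{lem:speed}
Let $1<r<r^*$ and $\mu=r+1$. There is a smooth $\Phi$ on $(0,\infty)$
with $\Phi'>0\ge\Phi''$ and $\Phi(1/x)=-\Phi(x)$ such that, for
$1\le x\le K$,
\begin{equation}\label{cond}
\mu\Phi\le2,\qquad B^2\le8\mu x(x-1)(\Phi')^2,
\end{equation}
where $B=(2x+\mu(x-1))\Phi'+\mu\Phi-2$.
\end{lemma}

\begin{proof}
For $0\le\varepsilon\le1$, set
\[
\Phi_\varepsilon(x)=\int_0^{\log x}
\exp\big(\varepsilon-\sqrt{s^2+\varepsilon^2}\big)\,ds .
\]
The integrand is positive and even, and its logarithmic derivative
is at most $1$ in absolute value. So for $\varepsilon>0$ only
\eqref{cond} remains to be checked. For $\varepsilon=0$ and $x\ge1$,
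one has $\Phi_0=1-1/x$ and $B=(x-1)((\mu-2)x+\mu)/x^2$. Therefore
\[
B^2=x(x-1)(\Phi_0')^2\cdot\Phi_0\cdot((\mu-2)x+\mu)^2 .
\]
The assumption $r<r^*$ means $K<\mu/(\mu-2)$. On $[1,K]$ this gives
$\Phi_0<2/\mu$ and $(\mu-2)x+\mu<2\mu$. So the first inequality in
\eqref{cond} is strict on $[1,K]$, and the second is strict on
$(1,K]$.

For every $\varepsilon$, one has $\Phi_\varepsilon'(1)=1$ and
$B(1)=0$, and $\Phi_\varepsilon'$ and $B$ are Lipschitz on $[1,K]$
uniformly in $\varepsilon$. Hence the second inequality holds on a
fixed interval $[1,1+c]$. Since $\Phi_\varepsilon\to\Phi_0$ in
$C^1[1,K]$, any small $\varepsilon>0$ works.
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $1<r<r^*$ and $K_r=(r+1)/(r-1)>K$. If a potential satisfies
$f_0/K\le\det D^2\phi\le f_0K$ for some constant $f_0$, then
\begin{equation}\label{w2r}
\langle\phi_{11}^r\rangle,\ \langle\phi_{22}^r\rangle
\le\frac{K_rK^{r-1}}{K_r-K}.
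\end{equation}
\end{lemma}

\begin{proof}
Put $\hat\phi=\phi/\sqrt{f_0}$ and evolve it by
$\hat\phi_t=\Phi(\det D^2\hat\phi)$, with $\Phi$ from
Lemma~\ref{lem:speed}. Lemma~\ref{lem:flow}(i) applies to $\phi$, so
$\det D^2\hat\phi$ stays in $[1/K,K]$ and $D^2\phi\to I$.

Apply the classical partial Legendre transform
\[
y=(\hat\phi_1(z),z_2),\qquad \psi(y)=z_1y_1-\hat\phi(z).
\]
The map $z\mapsto y$ is a diffeomorphism onto a torus that does not
depend on $t$, and $dy=\hat\phi_{11}\,dz$. Define the periodic
functions
\[
a=\psi_{11}=\frac1{\hat\phi_{11}},\qquad
b=-\psi_{22}=\frac{\det D^2\hat\phi}{\hat\phi_{11}} .
\]
Then $\psi_t=-\hat\phi_t=\Psi$, where $\Psi=\Phi(a/b)$. With
derivatives now taken in $y$,
\begin{equation}\label{ab}
a_t=\Psi_{11},\qquad b_t=-\Psi_{22},\qquad b_{11}+a_{22}=0 .
\end{equation}
Write $s=\min(a,b)$, and introduce
\begin{align*}
U(a,b)&=\big(\max(a,b)-K_rs\big)s^{-r},\\
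H(a,b)&=rs^{-\mu}\big(2/\mu-|\Psi|\big).
\end{align*}
For $a\ge b$, one has $U_a=b^{-r}$ and $U_b=\mu b^{-r}-rab^{-\mu}$.
These agree at $a=b$. By symmetry, $U$ is $C^1$ with locally
Lipschitz gradient. The function $H$ is locally Lipschitz.
Integration by parts and \eqref{ab} yield
$\frac{d}{dt}\int U\,dy=-\int\mathcal Q\,dy$, where
\[
\mathcal Q=(\partial_1U_a)\Psi_1-(\partial_2U_b)\Psi_2
-(\partial_1H)b_1-(\partial_2H)a_2 .
\]
Indeed, the last two terms integrate to $\int H(b_{11}+a_{22})=0$.

We claim that $\mathcal Q\ge0$ almost everywhere. Exchanging $a$ with
$b$ and $y_1$ with $y_2$ reverses the sign of $\Psi$ and preserves
$\mathcal Q$. It thus suffices to consider the set $\{a\ge b\}$. Put
$x=a/b\in[1,K]$ and $\gamma=rb^{-\mu}$. Almost everywhere on this set,
\begin{align*}
\partial_1U_a&=-\gamma b_1,\\
\partial_2U_b&=-\gamma a_2+\gamma\mu(x-1)b_2,\\
\Psi_k&=\Phi'(x)(a_k-xb_k)/b,\\
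\partial_kH&=-\gamma\Psi_k-\gamma(2-\mu\Phi(x))b_k/b .
\end{align*}
The terms containing $\Psi_1$ cancel, which leaves
\begin{align*}
\frac b\gamma\mathcal Q={}&(2-\mu\Phi)b_1^2\\
&+2\Phi'a_2^2-Ba_2b_2+\mu x(x-1)\Phi'b_2^2 .
\end{align*}
Both lines are nonnegative by \eqref{cond}. This proves the claim,
so $\int(-U)\,dy$ is nondecreasing in $t$.

Since $a/K\le s\le a$ and $\max(a,b)\le Ks$,
\[
(K_r-K)\,a^{1-r}\le-U\le K_rK^{r-1}a^{1-r}.
\]
Finally, $\int a^{1-r}dy=f_0^{-r/2}\int\phi_{11}^r\,dz$. Comparing
$t=0$ with $t\to\infty$, where $\phi_{11}\to1$, gives the bound for
$\phi_{11}$. Exchanging the coordinates gives the other bound.
\end{proof}

We turn to the lower bound. For a mesh, let
$D_\nu=\operatorname{diam}\Omega_\nu$ and
\[
M=1+\frac1N\sum_\nu(nD_\nu)^r,\qquad \eta=n^{-\min(r-1,\,1/2)}.
\]
H\"older's inequality, together with $D_\nu\le2$ when $r<2$, gives
\begin{equation}\label{sums}
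\sum_\nu D_\nu\le Mn,\qquad \frac1n\sum_\nu D_\nu^2\le CM\eta .
\end{equation}
The $j$-th \emph{ring} $\bigcup_i\Omega_{(i,j)}$ is connected. A
connected set that meets two rings meets all rings between them. In
particular, every ring meets every radial segment
$\{q_1\}\times[0,1]$. Let $n\omega_t(q)$ be the number of rings that
meet the closed ball of radius $t$ about $q$.

\begin{lemma}\label{lem:ring}
For every mesh and $t>0$, $\int_\Cy\omega_t\,dq\le CM(t+\eta)$.
\end{lemma}

\begin{proof}
Since $\omega_t\le1$, assume $t\le1/4$. On a ring that meets the
ball, the distance to $q$ takes every value in $[t,2t]$. The
subregions of this ring that come within $2t$ of $q$ therefore
satisfy $\sum\min(D_\nu,t)\ge t$. Summing over rings and integrating
in $q$,
\begin{align*}
\int_\Cy\omega_t\,dq
&\le\frac{\pi}{nt}\sum_\nu\min(D_\nu,t)(2t+D_\nu)^2\\
&\le\frac Cn\sum_\nu(tD_\nu+D_\nu^2).
\end{align*}
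The claim follows from \eqref{sums}.
\end{proof}

Now fix an integer $L\ge1$ and powers of two $1/\sigma$ and $R$ with
\begin{equation}\label{par}
4K\le1/\sigma\le R,\qquad \eta\le R^{-2L-1}.
\end{equation}
Put $\ell_k=R^{-2k}$. For $0\le k<L$, let $A_k$ be the set of
$y\in\Cy$ such that the fractional part of $Ry_2/\ell_k$ (for even
$k$) or of $Ry_1/\ell_k$ (for odd $k$) is less than $\sigma$. Define
\[
E_0=\Cy,\qquad G_k=E_k\cap A_k,\qquad E_{k+1}=E_k\setminus A_k .
\]
Up to grid lines, $E_k$ is a union of squares of the grid with
spacing $\ell_k$. The sets $G_k$ are disjoint, and
$|G_k|=\sigma(1-\sigma)^k$. Put $\delta=\ell_L/\sqrt R$. Choose a
smooth $F:\Cy\to[1/K,K]$ such that, at distance more than $\delta$
from the lines of the $\ell_L$-grid,
\[
F=1/K\ \text{on $G_k$, $k$ even},\qquad F=K\ \text{on $G_k$, $k$ odd}.
\]

The first argument of $F$ will be the physical angle. The second will
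be the ring number, estimated from the positions $P=(p_\nu)$ alone.
Take a smooth $\chi>0$ with $\chi(x)\ge1$ for $|x|\le n^{-1/2}$ and
$\chi(x)=n^{-3}$ for $|x|\ge2n^{-1/2}$. Set
\begin{align*}
Z_P(q)&=\frac{\sum_{i,j}\chi(q-p_{(i,j)})\,j/n}
{\sum_{i,j}\chi(q-p_{(i,j)})},\\
\rho_P(q)&=F\big(q_1,Z_P(q)\big).
\end{align*}
Let $\mathcal D$ be the set of continuous admissible densities, with
the uniform norm.

\begin{lemma}\label{lem:fix}
For every continuous $\mathcal P:\mathcal D\to\Cy^N$, there is a
smooth $\rho\in\mathcal D$ with $\rho=\rho_{\mathcal P(\rho)}$.
\end{lemma}

\begin{proof}
The set $\mathcal D$ is closed and convex. The map
$\rho\mapsto\rho_{\mathcal P(\rho)}$ is continuous and takes values
in the compact set $\{\rho_P:P\in\Cy^N\}\subset\mathcal D$, whose
members are smooth. Schauder's fixed-point theorem applies.
\end{proof}

Given a density and a mesh, draw $z$ uniformly from $\Cy$, and let
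$\nu$ be the index with $z\in Q_\nu$. Then draw $q\in\Omega_\nu$ with
density $\rho/m_\nu$, and put
\[
Y=(q_1,z_2).
\]
Let $\lambda\in[1/2,1)$ be the positive root of
$\lambda^2+\sigma K\lambda=1-\sigma$.

\begin{lemma}\label{lem:stripe}
Suppose that $\rho=\rho_P$, that the mesh is nearly balanced, and
that $p_\nu\in\Omega_\nu$ for all $\nu$. With $\epsilon=M/\sqrt R$,
\[
\PP(Y\in G_k)\le C(\sigma\lambda^k+L\epsilon),\qquad 0\le k<L .
\]
\end{lemma}

\begin{proof}
The point $q$ has density $\rho'/m$, where $\rho'=\rho m/(Nm_\nu)$ on
$\Omega_\nu$. Thus $\rho'=\rho+O(1/n)$. Under the probability
$d\PP'=m\,d\PP/\rho'(q)$, which is comparable to $\PP$, the point $q$
is uniform. Define
\[
\alpha(E)=\PP(Y\in E),\qquad \beta(E)=\EE[\one_E(Y)/\rho'(q)],
\]
so that $m\beta$ is the law of $Y$ under $\PP'$. Each coordinate of
$Y$ has a bounded density. Hence
\begin{equation}\label{layer}
\PP(Y\text{ is within $\tau$ of the $\ell_k$-grid lines})
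\le C\tau/\ell_k .
\end{equation}
For any other random point $Y^*$, Markov's inequality and an optimal
choice of $\tau$ give
\begin{equation}\label{couple}
\PP\big(\one_{E_k}(Y)\ne\one_{E_k}(Y^*)\big)
\le C\big(\EE|Y-Y^*|/\ell_k\big)^{1/2}.
\end{equation}
The same holds under $\PP'$.

\emph{Step 1: the density on $G_k$.} If $D_\nu\le n^{-1/2}$, the
denominator of $Z_P(q)$ is at least $1$. Agents within
$t=2n^{-1/2}$ of $q$ belong to the consecutive rings counted by
$\omega_t(q)$, and all others have total weight at most $1/n$. So
$|Z_P(q)-z_2|\le\omega_t(q)+1/n$ in this case. By \eqref{sums},
$\PP(D_\nu>n^{-1/2})\le Mn^{-1/2}$. Lemma~\ref{lem:ring} now gives
\[
\EE|Z_P(q)-z_2|\le CM\eta .
\]
Outside an event of probability
$C\delta/\ell_L+CM\eta/\delta\le C\epsilon$, the point $Y$ is more
than $2\delta$ from the $\ell_L$-grid lines and
$|Z_P(q)-z_2|\le\delta$. If in addition $Y\in G_k$, then $\rho(q)$ is
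$1/K$ for even $k$ and $K$ for odd $k$. Therefore
\begin{equation}\label{dens}
\begin{aligned}
\beta(G_k)&=K\alpha(G_k)+O(\epsilon),&&k\text{ even},\\
\alpha(G_k)&=K\beta(G_k)+O(\epsilon),&&k\text{ odd}.
\end{aligned}
\end{equation}

\emph{Step 2: even stripes divide $\alpha$ in proportion.} Let
$h=\ell_k/R\ge\eta\ge1/n$ be the period of $A_k$. Resample $z_2$
uniformly within its period interval, keeping $z_1$, to obtain
$z^*\in Q_{\nu^*}$. Let $Y^*$ consist of the angle of $p_{\nu^*}$ and
$z_2^*$. The event $Y\in A_k$ has probability $\sigma$ and is
independent of $Y^*$.

Consecutive subregions in a column touch. So $|q-p_{\nu^*}|$ is at
most the sum of the diameters of those subregions of the column whose
label squares meet the period interval. Each pair of a column and an
interval has probability $h/n$, and each square meets at most three
intervals. By \eqref{sums}, $\EE|Y-Y^*|\le h+3Mh$. Then
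\eqref{couple} gives
\begin{equation}\label{even}
\alpha(G_k)=\sigma\alpha(E_k)+O(\epsilon),\qquad k\text{ even}.
\end{equation}

\emph{Step 3: odd stripes divide $\beta$ in proportion.} Work under
$\PP'$. Resample $q_1$ uniformly within its period interval, keeping
$q_2$, to obtain $q^*$. Let $j^*$ be the ring of $q^*$ and
$Y^*=(q_1^*,j^*/n)$. Again $Y\in A_k$ has probability $\sigma$ and is
independent of $Y^*$. Moreover, $|Y-Y^*|\le h+\omega_h(q)$, whose
mean is at most $CMh$ by Lemma~\ref{lem:ring}. Hence
\begin{equation}\label{odd}
\beta(G_k)=\sigma\beta(E_k)+O(\epsilon),\qquad k\text{ odd}.
\end{equation}

\emph{Step 4: recursion.} Let $(u_k,v_k)$ be
$(\alpha(E_k),\beta(E_k))$ for even $k$ and
$(\beta(E_k),\alpha(E_k))$ for odd $k$. By
\eqref{dens}--\eqref{odd},
\begin{align*}
u_{k+1}&=v_k-\sigma Ku_k+O(\epsilon),\\
v_{k+1}&=(1-\sigma)u_k+O(\epsilon).
\end{align*}
By the choice of $\lambda$, the quantity $W_k=\lambda u_k+v_k$
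satisfies $W_{k+1}=\lambda W_k+O(\epsilon)$. Since $v_k\ge0$, this
gives $u_k\le2W_k\le C(\lambda^k+L\epsilon)$. For both parities,
$\alpha(G_k)\le K\sigma u_k+C\epsilon$, which proves the lemma.
\end{proof}

\subsection{Design of distributed coverage controller}
We use the following theorem of
Cordero-Erausquin~\cite{cor99}; see also~\cite{amb12}. Let $\rho$ be
$2\Z^2$-periodic, bounded above and below by positive constants, and
of mean $m$. Then there is a convex $\phi$, unique up to a constant,
such that $\phi-|z|^2/2$ is periodic and $\nabla\phi$ pushes $m\,dz$
forward to $\rho\,dq$. It is $C^1$ and strictly convex, so
$T_\rho=\nabla\phi$ is a homeomorphism.

For a mirror extension, uniqueness shows that $T_\rho$ commutes with
the unit shift in $z_1$ and with the reflections in $z_2=0$ and
$z_2=1$. Hence it induces a homeomorphism of $\Cy$. The target
deployment is
\begin{equation}\label{rule}
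\Omega_\nu=T_\rho(Q_\nu),\qquad p_\nu=T_\rho(c_\nu).
\end{equation}
Each agent keeps a continuous lift of $p_\nu$ to $\R\times[0,1]$ and
applies, with a gain $\kappa_p>0$,
\begin{equation}\label{input}
\mathbf u_\nu=-\kappa_p\,D\Xi(p_\nu)\big(p_\nu-T(c_\nu,t)\big).
\end{equation}

\begin{theorem}\label{thm:up}
Let $1<r<r^*$. Then \eqref{rule} is a continuous order-optimal rule.
If the mirror extension of $\rho$ is smooth, the closed loop
\eqref{part}, \eqref{input} converges exponentially to \eqref{rule},
at a rate independent of $N$. The subregions form a mesh at all
times, and an agent that starts in the interior never touches the
boundary of the region.
\end{theorem}

\begin{proof}
The push-forward property shows that the bars have zero area and
that the mesh is balanced. Let $\rho_k\to\rho$ in $L^1$, and
normalize the convex functions by $\phi^{(k)}(0)=0$. Along a
subsequence they converge locally uniformly, and their gradients
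converge almost everywhere. The limit has the push-forward property
for $\rho$, so its gradient is $T_\rho$ by uniqueness. As the limit
is convex and $C^1$, the gradients converge uniformly. Thus
$T_{\rho_k}\to T_\rho$ uniformly, and the rule is continuous.

By this convergence and mollification, it suffices to prove
\eqref{opt} when the mirror extension is smooth. In that case,
Lemma~\ref{lem:flow}(ii) with initial value $|z|^2/2$ provides a
solution $T=\nabla\phi$ of \eqref{part}. It keeps the symmetries of
$\rho$, so it is a diffeomorphism of $\Cy$ at all times. It converges
exponentially to $T_\rho$, and it does not involve $N$. The limit
potential has $\det D^2\phi=m/\rho(\nabla\phi)\in[m/K,mK]$, so
Lemma~\ref{lem:sharp} applies to it.

For $1\le s\le3$, let $sQ_\nu\subset\R^2$ be the concentric dilate of
$Q_\nu$. The curve $T_\rho(\partial(sQ_\nu))$ encloses
$T_\rho(Q_\nu)$, so its length is at least $D_\nu$. Since
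$\|DT_\rho\|\le\Delta\phi$, averaging over $s$ gives
$D_\nu\le n\int_{3Q_\nu}\Delta\phi$. By Jensen's inequality and
\eqref{w2r},
\[
N^{r/2}J\le\frac1N\sum_\nu(nD_\nu)^r
\le C\langle(\Delta\phi)^r\rangle\le C .
\]

Finally, \eqref{input} reads
$\dot p_\nu=-\kappa_p(p_\nu-T(c_\nu,t))$. Hence $p_\nu$ converges
exponentially to $T_\rho(c_\nu)$. At each time it is an average of
its initial value and of past targets, all of which lie in the convex
set $\R\times(0,1)$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $r\ge r^*$ and $n\ge n_0(r,\Lambda)$. For every continuous
$\mathcal P:\mathcal D\to\Cy^N$, there is a smooth admissible $\rho$
with the following property. Every nearly balanced mesh whose
subregions contain the respective positions $\mathcal P(\rho)$
satisfies
\[
N^{r/2}J\ge
\begin{cases}
\exp(c\sqrt{\log N}),& r>r^*,\\
c(\log N)^{1/4},& r=r^*.
\end{cases}
\]
Consequently, a continuous order-optimal rule exists if and only if
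$r<r^*$.
\end{theorem}

\begin{proof}
Take $R=2^{C_1L}$ and $L=\lfloor c_1\sqrt{\log n}\rfloor$. Here $C_1$
is a large integer, and $c_1$ is then chosen so small that
$\eta\le R^{-2L-1}$. The number $\sigma\in[1/L,1/(4K)]$ is fixed at
the end. Let $\rho$ be given by Lemma~\ref{lem:fix}, and consider a
mesh as in the statement. Since $N^{r/2}J\ge2^{-r}(M-1)$, it suffices
to bound $M$ from below, and we may assume $M\le2^L$.

Let $I_\nu$ be the set of angles of points of $\Omega_\nu$. It has
length at most $2D_\nu$, and the sets $I_\nu$ of one ring cover the
circle. Integration over $z_2$ gives
\[
|G_k|\le2\,\EE\big[nD_\nu\,
\one\{I_\nu\times\{z_2\}\text{ meets }G_k\}\big].
\]
On the event in this formula, either $Y\in G_k$, or $Y$ is within
$D_\nu$ of the $\ell_L$-grid lines. By \eqref{sums} and
\eqref{layer}, the latter has probability at most
$C\delta/\ell_L+M/(n\delta)\le C\epsilon$. Put
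$M_k=\EE[(nD_\nu)^r\one_{G_k}(Y)]$. H\"older's inequality yields
\[
|G_k|\le2M_k^{1/r}\,\PP(Y\in G_k)^{1-1/r}+CM\epsilon^{1-1/r}.
\]
Now $\epsilon\le2^{L-C_1L/2}$, while $|G_k|$ and $\sigma\lambda^k$
are at least $2^{-L}/L$. If $C_1=C_1(r)$ and $n$ are large, the last
term is at most $|G_k|/2$, and Lemma~\ref{lem:stripe} gives
$\PP(Y\in G_k)\le C\sigma\lambda^k$. Since the $G_k$ are disjoint,
\begin{equation}\label{geo}
M\ge\sum_{k<L}M_k\ge c\,\sigma\sum_{k<L}\vartheta^k,\qquad
\vartheta=\frac{(1-\sigma)^r}{\lambda^{r-1}} .
\end{equation}
From $\lambda=1-\sigma(K+1)/2+O(\sigma^2)$, one obtains
\[
\log\vartheta=\tfrac12\sigma(K-1)(r-r^*)+O(\sigma^2).
\]
If $r>r^*$, fix $\sigma$ so small that $\vartheta>1$. Then
\eqref{geo} gives $M\ge e^{cL}$ for large $L$. If $r=r^*$, take
$\sigma$ between $L^{-1/2}$ and $2L^{-1/2}$. Then $\vartheta^k\ge c$
for $k<L$, and \eqref{geo} gives $M\ge c\sqrt L$. These are the two
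bounds. The last assertion follows by combining them with
Theorem~\ref{thm:up}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:low} applies to dynamic controllers. Consider any
closed loop, with arbitrary memory and communication, that starts
from a fixed state and whose positions at each time depend
continuously on $\rho$. Let $\mathcal P$ give the positions at a
prescribed time, however large. For some smooth density, the team at
that time either has no nearly balanced mesh or incurs the stated
cost.
\end{remark}

\begin{remark}
The range in Lemma~\ref{lem:sharp} is sharp. A uniform bound for some
$r\ge r^*$ would extend the proof of Theorem~\ref{thm:up} to that
exponent, contrary to Theorem~\ref{thm:low}.
\end{remark}

\begin{remark}
The density in Theorem~\ref{thm:low} depends on the rule and on $N$.
No claim is made about discontinuous rules, or about the sharpness of
the two growth rates. Fixed neighbors are essential: cutting a
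Hilbert curve into arcs of equal workload is a classical continuous
construction that satisfies \eqref{opt} for every $\Lambda$, but its
subregions change neighbors.
\end{remark}

\section{Case Study}\label{sec:case}
For a given exponent, the critical ratio is
$\Lambda^*=((r+1)/(r-1))^2$, whatever the shape of the annulus.
\begin{center}
\begin{tabular}{c|cccc}
$r$ & $3/2$ & $2$ & $3$ & $4$\\ \hline
$\Lambda^*$ & $25$ & $9$ & $4$ & $25/9$
\end{tabular}
\end{center}

The example of~\cite{zhai26} can be evaluated without simulation. Its
region is
$R_{\rm in}(\theta)\le\varrho\le R_{\rm out}(\theta)$ in polar
coordinates. With $S=R_{\rm out}^2-R_{\rm in}^2$, coordinates of
constant Jacobian are
\[
q_1=\frac{\int_0^\theta S}{\int_0^{2\pi}S},\qquad
q_2=\frac{\varrho^2-R_{\rm in}^2(\theta)}{S(\theta)} .
\]
Its density $\exp(\sin^2\theta+\cos\theta)+0.01\varrho$ ranges from
about $0.37$ to about $3.5$. This gives $9.3<\Lambda<9.5$ and
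$1.96<r^*<1.98$. Over all densities with these bounds, the rule
\eqref{rule} is order-optimal for $r=1.9$, and no continuous rule is
order-optimal for $r=2$. A uniform guarantee for the quadratic cost
therefore needs more information on the density than its bounds.

\section{Conclusion}\label{sec:con}
A mesh of agents with fixed neighbors can respond continuously to the
density, balance the workload and cover an annulus at the optimal
order of cost exactly when $r<(\sqrt\Lambda+1)/(\sqrt\Lambda-1)$. In
that whole range, the equilibrium of bars sliding in two directions
achieves it. The corresponding threshold in three dimensions, and a
finite-dimensional implementation of \eqref{part} with straight bars,
are left for future work.

\end{document}
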